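# A GAP LAW FOR TRANSFORMER HALLUCINATION ON HIERARCHICAL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transformer can learn a coarse class long before it uses a rare token that identifies the fine class, and in the meantime it hallucinates. We show that the length of this phase is governed by the contexts in which the rare token occurs. We analyze single-query softmax attention with orthonormal informative tokens and zero blank tokens, trained by population gradient flow. The data come from a taxonomy of arbitrary depth and arbitrary positive priors, with independently mentioned levels and noisy, nondegenerate labels.

Suppose the rare token has frequency of order $p$ and occurs both alone and next to a leaf of the taxonomy. Let $m$ be the largest gap between the depths of the contexts in which it occurs. For any fixed initialization and small $p$, hallucination lasts until time $p^{-3/2}$ if $m=1$ and until time $p^{-3}$ if $m=2$, up to logarithmic factors. The model is close to the Bayes predictor from then on. If $m\ge3$, hallucination never ends. During most of the phase, the model answers correctly from the rare token alone, yet ignores it once the true coarse class is also mentioned. If the rare token occurs only next to a leaf, the phase lasts $\Theta(p^{-2})$, $e^{\Theta(1/p)}$, or forever, for depth one, two, or at least three.

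## 1 INTRODUCTION

Language models often return an answer of the right kind that is wrong for the case at hand. Such errors are more common for rare facts (Kandpal et al., 2023), and frequent information in a prompt can overshadow rare information next to it (Zhang et al., 2025). In controlled training runs they appear as a plateau, during which the model predicts the category and ignores the detail (Nichani et al., 2025; Zucchet et al., 2025).

Anonymous (2027) asked how the frequency $p$ of the detail determines the length of this plateau. In a symmetric two-level problem, where a common *signal token* gives the coarse label and a rare *nuance token* gives the fine label, they obtained the length $(\log\frac1p)^\gamma/p$ with $\gamma<2$. Learned attention thus adds a logarithmic factor to the cost of rarity. Their theory leaves open deeper hierarchies, nonuniform priors, and errors under greedy decoding.

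We address all three in a version of the problem with noisy labels, and find that frequency does not determine even the exponent. In a taxonomy such as *animal, bird, sparrow*, a nuance token may appear alone, with *animal* only, or with a description that goes down to *bird* or *sparrow*. Call the set $J$ of depths that occur the *company* of the nuance tokens. For a taxonomy of depth $D$, in the model of Section 2 and for small $p$, we prove the following.

| Company | End of the hallucination phase |
|---|---|
| $0,D\in J$, largest gap $1$ | $p^{-3/2}$, up to logarithms |
| $0,D\in J$, largest gap $2$ | $p^{-3}$, up to logarithms |
| $0,D\in J$, largest gap $\ge3$ | never |
| $J=\{D\}$, with $D=1$, $D=2$, $D\ge3$ | $\Theta(p^{-2})$, $e^{\Theta(1/p)}$, never |

The paper makes three contributions.

- **Global convergence without symmetry.** Without nuance tokens, joint training of the query and the head converges to the Bayes predictor from every initialization. A token of depth $d$ acquires the attention score $\frac d2\log t+O(1)$ (Theorem 1).
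- **The gap law.** When $0,D\in J$, the largest gap in $J$ determines the exponent of the plateau, with matching upper and lower bounds (Theorem 2). The priors, the branching, the amount of label noise and the initialization do not affect it.
- **Deleting information helps.** We determine the plateau when nuance tokens occur only with their coarse class (Theorem 3). If all leaves are mentioned at the same rate, dropping signal tokens at random shortens it to $p^{-3/2}$, up to logarithms, at every depth (Corollary 4).

Related work is discussed in Appendix A.

## 2 PROBLEM SETTINGS

**Hierarchical classification problem.** Fix a finite tree with root $o$ whose leaves all have depth $D\ge1$. Write $d(i)$ for the depth of $i$, $i^-$ for its parent, and $h\prec i$ if $h$ is a strict ancestor of $i$. The non-root nodes form the set $\mathcal S$ of *signal tokens*. Each leaf $k$ has its own nonempty finite set $\mathcal N_k$ of *nuance tokens*. Signal and nuance tokens have orthonormal embeddings. The root serves as a *blank token* with embedding zero. A sequence $S$ and a label $y$ from a finite set are drawn as follows.

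1. Draw a leaf $k$ from a positive prior $\omega$.
2. Include each signal token $i\preceq k$ independently with probability $\lambda_i\in(0,1)$. Add an independent, bounded number $n_o$ of blanks, where $0<\Pr(n_o=0)<1$. The *anchor* is the deepest signal token included, or $o$ if there is none.
3. If the anchor has depth $d$, then with probability $p\alpha_d$ add one nuance token $\nu$, drawn from a positive prior $\omega_k$ on $\mathcal N_k$. Here $\alpha_0,\dots,\alpha_D\in[0,1]$ are fixed.
4. If a nuance token was added, the sequence is *specified* and $y\sim P_\nu$. Otherwise it is *general* and $y\sim P_k$.

The *company* is $J=\{d:\alpha_d>0\}$. A *gap* is the difference between two consecutive elements of $J$. We consider only sequences of positive probability.

Let $P_S$ be the law of $y$ given $S$. On a specified sequence it is $P_\nu$. On a general sequence with anchor $i\ne o$, it is the mixture $P_i$ of the laws $P_k$, $k\succeq i$, with weights proportional to $\omega(k)\prod_{i\prec l\preceq k}(1-\lambda_l)$. Sequences with no signal or nuance token have output zero and do not affect training. By convention their label law $P_o$ is uniform.

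For $i\in\mathcal S$, let $\mathcal P_i$ be the set of mixtures of $\{P_k:k\succeq i\}$ with strictly positive weights. Put $\mathcal P_o=\{P_o\}$ and $\mathcal P_\nu=\{P_\nu\}$. The following assumption is in force throughout.

**Assumption 1 (Noisy labels and informative levels).** *All $P_k$ and $P_\nu$ have full support. For every leaf $k$ and $\nu\in\mathcal N_k$, the sets $\mathcal P_\nu$ and $\mathcal P_i$, $o\preceq i\preceq k$, are pairwise disjoint.*

The basic example is label smoothing. Let every internal node have at least two children and every leaf at least two nuance tokens. Take one label per nuance token and, for any $\rho\in(0,1)$, put

$$P_\nu=(1-\rho)\mathbf 1_\nu+\rho P_o,\qquad P_k=(1-\rho)\omega_k+\rho P_o,\tag{1}$$

where $\mathbf 1_\nu$ is a one-hot vector. Assumption 1 holds because the unsmoothed parts have different supports at different levels.

**Training transformers.** We use the architecture of Anonymous (2027). If $X$ has the embeddings of $S$ as its columns, then

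$$f_S=WX\,\mathrm{Softmax}(X^\top v),\qquad q_S=\mathrm{Softmax}(f_S).\tag{2}$$

The head $W$ and the query $v$ follow gradient flow on the population cross-entropy $\mathcal L$. The initialization is arbitrary but does not depend on $p$. The excess loss is $\mathcal E=\mathbb E\,\mathrm{KL}(P_S\|q_S)$.

The infimum of $\mathcal E$ is zero. To see this, give each token $j$ the logits of $P_j$ and a score equal to a large multiple of its depth, counting nuance tokens as depth $D+1$. Every failure below is therefore a failure of training.

**Evaluating classification models.** All norms are Euclidean.

**Definition 1.** *Fix $\varepsilon>0$. The model **resolves** $S$ if $\|q_S-P_S\|\le\varepsilon$. It **hallucinates** on a specified sequence with anchor $i$ if $\|q_S-P_i\|\le\varepsilon$.*

**Remark 1.** A hallucinating model answers as if the nuance token were absent. Consider example (1) with a leaf anchor $k$. If $\omega_k$ is uniform on $L$ labels, the coarse class receives mass $1-O(\rho+\varepsilon)$ and the label $\nu$ receives $1/L+O(\rho+\varepsilon)$, as in the definition of Anonymous (2027). If $\omega_k$ is nonuniform and $\varepsilon$ is small, greedy decoding returns a mode of $\omega_k$. It is then wrong on every less popular nuance token.

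## 3 MAIN RESULTS

Constants may depend on the fixed data parameters and the initialization, but never on $p$ or $t$. We write $v_i$ for the attention score of token $i$, and $H=\log(1/p)$.

### 3.1 Attention Sorts the Taxonomy

**Theorem 1 (Global convergence).** *Let $p=0$. From every initialization, as $t\to\infty$,*

$$\mathcal E(t)=\Theta(1/t),\qquad v_i(t)=\tfrac{d(i)}2\log t+O(1)\quad\text{for all } i\in\mathcal S.$$

The scores thus form a ladder whose rungs are $\frac12\log t$ apart. A nuance token has to climb this ladder while it keeps stretching.

### 3.2 The Gap Law

Define four time scales,

$$T_0=p^{-1},\qquad T_1=p^{-3/2},\qquad T_2=p^{-3},\qquad T_3=\infty.$$

**Theorem 2 (Gap law).** *Suppose $0,D\in J$. Let $m$ be the largest gap and $\mu=\min\{m,3\}$. Let $d_*$ be the smallest element of $J$ that is followed by a gap of at least $\mu$. For every $\varepsilon>0$ there are $p_\varepsilon,\tau_\varepsilon,C>0$ such that the following hold for $0<p\le p_\varepsilon$.*

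*(i) For $\tau_\varepsilon\le t<H^{-C}T_\mu$, the model resolves every general sequence and hallucinates on every specified sequence whose anchor is deeper than $d_*$.*

*(ii) For $H^CT_{\mu-1}\le t<H^{-C}T_\mu$, it resolves every specified sequence whose anchor has depth at most $d_*$.*

*(iii) If $m\le2$, it resolves every sequence at all times $t\ge H^CT_m$.*

**Frequency does not determine the plateau.** For $D=3$, the companies $\{0,1,2,3\}$, $\{0,1,3\}$ and $\{0,3\}$ can be given the same total nuance frequency by scaling $\alpha$. Their plateaus end near $p^{-3/2}$, near $p^{-3}$, and never. If nuance tokens are inserted regardless of context, the exponent is $3/2$ at every depth.

**The model hallucinates about facts that it knows.** During the interval in (ii), the one-token sequence $\{\nu\}$ is answered correctly. Adding the true coarse class, to form $\{k,\nu\}$, makes the model ignore $\nu$. This derives a form of knowledge overshadowing (Zhang et al., 2025) from the training dynamics.

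**Explanation of the exponents.** The following heuristic guides the proof. A nuance token that has overtaken one rung is pushed above it as a signal token would be, but on a clock slowed by $p$. It therefore sits $\frac12\log(pt)$ above that rung. The next rung in its company is $\frac m2\log t$ above the same rung. In that company the nuance token receives attention of order $\sqrt{pt}\,t^{-m/2}$. It overtakes the higher rung when $pt$ times this attention reaches order one, that is, when

$$p^3\,t^{3-m}\approx1.$$

For $m\ge3$ this never happens.

### 3.3 Nuance Tokens That Occur Only with Their Coarse Class

In the data of Anonymous (2027), a nuance token is always accompanied by its coarse class. Here this is the case $J=\{D\}$.

**Theorem 3 (A single rung).** *Let $J=\{D\}$ and $0<\varepsilon\le\frac14\min_{k,\,\nu\in\mathcal N_k}\|P_\nu-P_k\|$. There are $p_\varepsilon,\tau_\varepsilon>0$ such that, for $0<p\le p_\varepsilon$, all general sequences are resolved after $\tau_\varepsilon$, and the following holds. Let $\tau$ be the supremum of the times $t$ such that the model hallucinates on every specified sequence throughout $[\tau_\varepsilon,t]$. Then*

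$$\tau=\Theta(p^{-2})\ \text{ if } D=1,\qquad \tau=e^{\Theta(1/p)}\ \text{ if } D=2,\qquad \tau=\infty\ \text{ if } D\ge3.$$

**Corollary 4 (Token dropout).** *Let $J=\{D\}$, and suppose $\lambda_k=\lambda$ for all leaves. During training, delete each signal token independently with a fixed probability $\pi_0\in(0,1)$. Then, for each $\varepsilon>0$ and all small $p$, every sequence is resolved at all times $t\ge H^Cp^{-3/2}$.*

*Proof.* The new data follow Section 2 with mention rates $(1-\pi_0)\lambda_i$, the same $\alpha_D$, and $\alpha_d=\alpha_D\lambda\pi_0/(1-\lambda+\lambda\pi_0)>0$ for $d<D$. Apply Theorem 2(iii) with $m=1$. □

**Comparison with Anonymous (2027).** Their labels are deterministic, so a growing head compensates for imperfect attention and the signal score grows like $\log\log t$. With noisy labels the optimal logits are finite. The model can then be calibrated across varying contexts only by separating the scores, which produces the ladder of Theorem 1 and polynomial or infinite delays. Their proof reduces the flow to four scalars by symmetry, whereas ours treats the full parameter vector.

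Neither data model contains the other. They allow Gaussian token noise and share nuance tokens among classes. They also use $M$ non-relevant patterns, whose score tends to that of our blank as $M\to\infty$ in their reduced equations.

## 4 LIMITATIONS AND CONCLUSION

**About the data.** Orthonormal embeddings, zero blanks, independent mentions and label noise are all used in the proofs. The taxonomy is fixed while $p\to0$, and we do not track how the constants depend on it.

**About the transformer and the bounds.** The results concern one query and population gradient flow. Several heads, weight decay or adaptive optimizers may change the exponents, and we report no experiments. Theorem 2 leaves the logarithmic factors open. For $D\le2$, Theorem 3 locates the first departure from hallucination but does not describe the learning that follows.

Within this model, the duration of hallucination depends on the frequency of a detail through an exponent that is set by its company. A detail can be learned, and be present in the input, and still never be used. Showing it at every level of description removes this obstruction.

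## A RELATED WORK

**Hallucination during training.** The closest work is Anonymous (2027), from which we take the question, the architecture and the terminology. Nichani et al. (2025) prove that an intermediate hallucination stage occurs in factual recall, and Zucchet et al. (2025) study such stages experimentally. Huang et al. (2024) analyze the later learning of underrepresented features in in-context regression. Hu et al. (2026) explain frequency-induced errors through a latent inference model.

**Token selection by attention.** Max-margin descriptions of attention appear in Tarzanagh et al. (2023) and Wu et al. (2025). Li et al. (2024) show, with a fixed head, that attention learns a priority order on tokens. Varre et al. (2026) prove polarization under joint training in a value–softmax model with a single target. Theorem 1 gives the order and the growth rate of every score under joint training on a distribution of contexts. Lu et al. (2021) relate a token's score to the squared norm of its value. Our identity (4) is a variant of their idea, which we center at the Bayes logits to obtain a monotone quantity.

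**Saturation and its remedies.** It is known that small attention weights starve gradients (Hoffmann et al., 2024; Zhao and Du, 2026). The latter also observe faster learning after removing frequent tokens, and word dropout goes back at least to Iyyer et al. (2015). Dong (2026) obtains loss of learnability from the occupation of attention heads. In our setting one head suffices to approximate the Bayes predictor. To our knowledge, the dependence of the exponent on co-occurrence gaps is new.

## B PRELIMINARIES AND CONSTANTS

The letters $c,C$ denote positive constants that may change from line to line. The symbol $\asymp$ means equality up to such constants. We always take $p$ sufficiently small. Token order is irrelevant, so there are finitely many sequences. Each general sequence has probability $\asymp1$, and each specified sequence has probability $\asymp p$. When we write a pair $\{o,j\}$, the blank has any allowed positive multiplicity.

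Let $w_j$ be the image of token $j$ under $W$, so that $w_o=0$ and $v_o=0$. Adding a constant vector to $w_j$ changes neither the loss nor the gradients, so we take all logit vectors to be centered. Let $n_j$ be the multiplicity of $j$ in $S$, write $\pi$ for the softmax map, and put

$$a_j=\frac{n_je^{v_j}}{\sum_l n_le^{v_l}},\qquad f=\sum_ja_jw_j,\qquad r=P_S-\pi(f).$$

For $j\neq o$ the flow is

$$\dot w_j=\mathbb E[a_jr],\qquad \dot v_j=\mathbb E[a_j\langle r,w_j-f\rangle].\tag{3}$$

It exists for all time, since $\|\dot w\|\le C$ and $\|\dot v\|\le C\|w\|$. With $\Gamma=\|\nabla\mathcal L\|$, we have $\dot{\mathcal E}=-\Gamma^2$. For any fixed vector $\theta$, equation (3) gives

$$\frac{d}{dt}\Big(v_j-\tfrac12\|w_j-\theta\|^2\Big)=\mathbb E[a_j\langle r,\theta-f\rangle].\tag{4}$$

Inside these expectations, $r$ may be replaced by $\mathbf 1_y-\pi(f)$.

Let $\theta_j$ be the centered logits of $P_j$, and let $\delta_j=w_j-\theta_j$. For $P=\pi(\theta)$, the function $f\mapsto\mathrm{KL}(P\|\pi(f))$ is coercive on centered vectors and has a positive definite Hessian there. Hence, on bounded sets,

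$$\mathrm{KL}(P\|\pi(f))\asymp\langle P-\pi(f),\theta-f\rangle\asymp\|P-\pi(f)\|^2\asymp\|f-\theta\|^2.\tag{5}$$

**Lemma B.1 (Comparison).** *Let $n\ge1$ and $s_0,A>0$. On an interval starting at $s_0$, suppose $\dot y\le At^{n-1}e^{-2y}+\chi$ and $e^{2y(s_0)}\le As_0^n$. Suppose also that $\int_s^t\chi\le B+\frac14\log(t/s)$ for all $s\le t$. Then $e^{2y(t)}\le5Ae^{2B}t^n$.*

*Proof.* Gronwall's inequality for $e^{2y}$ gives

$$e^{2y(t)}\le Ae^{2B}\Big(s_0^n(t/s_0)^{1/2}+2\int_{s_0}^ts^{n-1}(t/s)^{1/2}ds\Big)\le5Ae^{2B}t^n.\qquad\square$$

## C PROOF OF THEOREM 1: CONVERGENCE

**Strategy.** We show that $\mathcal E\to0$ when $p=0$; the rates follow in Appendix D. First, the scores of any two tokens on a common path separate. Second, they cannot separate in the wrong order. Both steps use one property of the data: given $j\in S$, the multiplicities of the strict ancestors of $j$ are independent of the leaf, the label and the mentions of the descendants of $j$.

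Each sequence $\{i\}$ has positive probability and output $w_i$. Since the loss decreases, the heads stay bounded, and so do the gradient and the Hessian. Thus $\Gamma^2$ is Lipschitz in time and integrable, and $\Gamma\to0$.

### C.1 Scores along a path separate

Suppose $|v_i-v_{i'}|\not\to\infty$ for some $i\prec i'$. Choose times tending to infinity along which this difference stays bounded, all heads converge, and all score differences converge in $[-\infty,\infty]$. In this subsection all quantities denote these limits. Let $\mathcal C$ be the set of nodes whose scores are at finite distance from $v_i$. Let $\mathcal B$ be the set of nodes whose scores are infinitely larger.

Take $j\in\mathcal C$ with $j\succ i$ and with no strict descendant in $\mathcal C$. Then $a_j>0$ exactly on the event $\{j\in S,\ S\cap\mathcal B=\emptyset\}$. On this event, $a_j$ and $f$ depend only on the multiplicities of the strict ancestors of $j$. Given the event, the label is independent of these multiplicities and has some law $\pi(\hat\theta)\in\mathcal P_j$. Since $\Gamma\to0$, identity (4) yields

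$$0=\mathbb E\big[a_j\langle\pi(\hat\theta)-\pi(f),\hat\theta-f\rangle\big].$$

By (5), $f=\hat\theta$ throughout the event. The sequences $\{j\}$ and $\{h,j\}$ now show that $w_h=w_j=\hat\theta$ for all $h\prec j$ in $\mathcal C$. In particular, $\pi(w_i)\in\mathcal P_j$.

Every member of $\mathcal C$ comparable with $i$ is such a $j$ or an ancestor of one. All these members therefore have head $w_i$, and $f=w_i$ whenever $a_i>0$. If $i\ne o$, then $\dot w_i\to0$ gives

$$\pi(w_i)=\mathbb E[a_iP_k]/\mathbb E[a_i]\in\mathcal P_i.$$

If $i=o$, then $\pi(w_i)\in\mathcal P_i$ by definition. Either way, Assumption 1 is contradicted.

By continuity, the score difference of each comparable pair tends to $+\infty$ or to $-\infty$. Write $j\ll i$ if $v_i-v_j\to+\infty$. In each sequence, attention concentrates on one token, which we say *wins*. For $j\in\mathcal S$, let $\hat P_j=\pi(\hat\theta_j)\in\mathcal P_j$ be the law of $y$ given that $j$ wins. Then $\dot w_j\to0$ implies $w_j\to\hat\theta_j$. Put $\hat P_o=P_o$ and $\hat\theta_o=0$.

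### C.2 The order is correct

Suppose some node $i$ has a descendant $j\ll i$, and choose such an $i$ of minimal depth. Define

$$U=\{j\succ i:j\ll i\},\qquad B=\{l\succeq i\}\setminus U,\qquad \zeta=\sum_{j\in U}e^{v_j-v_i}.$$

By (3), $\dot v_j=\sum_l\Phi_{jl}$, where

$$\Phi_{jl}=\mathbb E\big[a_ja_l\langle\mathbf 1_y-\pi(f),w_j-w_l\rangle\big]=-\Phi_{lj}.$$

This term vanishes for incomparable nodes, and always $|\Phi_{jl}|\le Ce^{-|v_j-v_l|}$. In particular, $\Phi_{jl}=o(\zeta)$ for $j\in U$ and $l\in B\setminus\{i\}$.

Call $j\in U$ *leading* if no comparable $j'\in U$ has $j\ll j'$. If $j$ is not leading, then both $e^{v_j-v_i}$ and $\Phi_{ji}$ are $o(\zeta)$.

Let $j$ be leading. The events $\{j\text{ wins}\}$ and $\{j\in S,\ i\text{ wins}\}$ impose the same condition on the strict descendants of $j$, namely that those in $B$ are absent. They differ only in conditions on strict ancestors of $j$. Thus, on the second event, the label has law $\hat P_j$ and is independent of $n_i$. Since $a_ja_i=e^{v_j-v_i}a_i^2/n_i$ when both tokens are present,

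$$e^{v_i-v_j}\Phi_{ji}\longrightarrow\mathbb E\big[n_i^{-1};\ j\in S,\ i\text{ wins}\big]\;\langle\hat P_j-\hat P_i,\hat\theta_j-\hat\theta_i\rangle.$$

The limit is positive by (5) and Assumption 1. Hence $\sum_{j\in U,\,l\in B}\Phi_{jl}\ge c\zeta$ for large $t$.

If $i=o$, this says that $\sum_{j\in U}v_j$ is eventually increasing. But each of these scores tends to $-\infty$, a contradiction.

If $i\ne o$, minimality gives $h\ll j$ whenever $h\prec i\preceq j$. So $\Phi_{lh}=o(\zeta)$ for $l\in B$ and $h\prec i$, and $\sum_{l\in B}v_l$ is eventually decreasing. But $o\ll l$ means $v_l\to+\infty$, again a contradiction.

The anchor therefore wins in every sequence. Thus $\hat P_i=P_i$ and $\mathcal E\to0$. □

## D PROOF OF THEOREM 1: RATES AND THE WARM-UP

**Strategy.** Near the Bayes predictor, each signal token repels its parent with a force proportional to the square of their attention ratio. We derive this law in the presence of nuance tokens, so that it also serves Theorems 2 and 3. Independence of the mentions lets us bound the first-order forces by the gradient.

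Write $\mathbb E_i$ for expectation restricted, without normalization, to sequences with anchor $i$. Let $\mathcal E_g$ be the contribution of general sequences to $\mathcal E$. Define

$$x_i=e^{v_{i^-}-v_i},\qquad G_{\nu i}=\mathbb E_i[a_\nu\langle r,w_\nu-f\rangle],\qquad G_i=\sum_\nu G_{\nu i}.$$

The vectors $x$ and $\delta$ collect $x_i$ and $\delta_i$ over signal tokens only.

### D.1 Forces between signal tokens

**Lemma D.1.** *There is $\eta>0$ such that $\mathcal E\le\eta$ implies $\|x\|\le1$ and*

$$\mathcal E_g\asymp\|\delta\|^2+\|x\|^2.\tag{6}$$

*There are also fixed $\kappa_i>0$ with the following property. If in addition $\max_S\|f_S\|\le R$, then, with $C$ depending on $R$,*

$$\dot v_i=\kappa_ix_i^2-\sum_{l:\,l^-=i}\kappa_lx_l^2-G_i+\xi_i,\qquad|\xi_i|\le C\big(\|x\|\Gamma+(p+\sqrt{\mathcal E})\|x\|^2\big),\tag{7}$$

$$\|\delta\|\le C(\Gamma+\|x\|+p).\tag{8}$$

*Proof.* The sequence $\{i\}$ gives $\|\delta_i\|^2\le C\mathcal E_g$. On $\{i^-,i\}$ we have $f-\theta_i=\delta_i+a_{i^-}(w_{i^-}-w_i)$. Since $\theta_{i^-}\ne\theta_i$, this gives $x_i^2\le C\mathcal E_g$ for small $\eta$. Conversely, $f-\theta_i=\delta_i+O(x_i)$ on every general sequence with anchor $i$. This proves (6).

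For $h\prec i$, put

$$R_i=\mathbb E_i[a_ir],\qquad V_i=\mathbb E_i[a_i\langle r,w_i-f\rangle],\qquad F_{ih}=\mathbb E_i[a_h\langle r,f-w_h\rangle].$$

Sorting sequences by their anchor, and using $\sum_ja_j(w_j-f)=0$, gives

$$\dot w_i=R_i+\sum_{l\succ i}\mathbb E_l[a_ir],\qquad\dot v_i=V_i-\sum_{l\succ i}F_{li},\qquad V_i=\sum_{h\prec i}F_{ih}-G_i.\tag{9}$$

For $S$ with anchor $i$, let $S^\circ$ be $S$ with all strict ancestors of $i$ deleted, including blanks. The deleted tokens hold attention $O(x_i)$, so deletion changes $a_i$, $f$ and $r$ by $O(x_i)$. Given the anchor, $n_h$ is independent of $S^\circ$. Writing $\bar n_h$ for its conditional mean, we have for any function $\phi$

$$\mathbb E_i[n_h\phi]=\bar n_h\mathbb E_i[\phi]+\mathbb E_i\big[(n_h-\bar n_h)(\phi(S)-\phi(S^\circ))\big].\tag{10}$$

Now $a_h=n_he^{v_h-v_i}a_i$. Apply (10) to $\phi=a_ir$ and to $\phi=a_i\langle r,f-w_h\rangle$:

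$$\begin{aligned}\mathbb E_i[a_hr]&=e^{v_h-v_i}\big(\bar n_hR_i+O(x_i)\big),\\ F_{ih}&=e^{v_h-v_i}\big(\bar n_h(\langle R_i,w_i-w_h\rangle-V_i)+K_{ih}\big).\end{aligned}\tag{11}$$

Here $K_{ih}=O(x_i)$ is the last term of (10) for the second choice of $\phi$. Since $e^{v_h-v_i}\le x_i$, equations (9) and (11) give

$$\|R_i\|+|V_i|\le2\Gamma+C\sum_{l\succ i}x_l(\|R_l\|+|V_l|+x_l).$$

Induction from the leaves yields $\|R_i\|+|V_i|\le C(\Gamma+\|x\|^2)$. Also

$$R_i=\Pr(\text{anchor}=i)\,(P_i-\pi(w_i))+O(x_i+p),$$

so (8) follows from (5).

It remains to compute $K_{ih}$ for $h=i^-$. Specified sequences contribute $O(px_i)$. Put $\Delta_i=\theta_i-\theta_{i^-}\neq0$. On general sequences, (6) gives

$$f(S)-f(S^\circ)=-n_hx_i\Delta_i+O(x_i\sqrt{\mathcal E}),\qquad r(S^\circ)=O(\sqrt{\mathcal E}).$$

Therefore $\phi(S)-\phi(S^\circ)=n_hx_i\,\Delta_i^\top\pi'(\theta_i)\Delta_i+O(x_i\sqrt{\mathcal E})$. It follows that

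$$K_{ii^-}=\kappa_ix_i+O\big((p+\sqrt{\mathcal E})x_i\big),$$

where

$$\kappa_i=\Pr(\text{anchor}=i)\,\mathrm{Var}(n_{i^-}\mid\text{anchor}=i)\,\Delta_i^\top\pi'(\theta_i)\Delta_i>0.$$

For $h\prec i^-$ we have $e^{v_h-v_i}\le\|x\|^2$. Since $\|x\|\le C\sqrt{\mathcal E}$, equation (11) shows that $F_{ii^-}=\kappa_ix_i^2$ and that every other $F_{ih}$ vanishes, up to the error in (7). Substitute in (9). □

For $i\in\mathcal S$, let $Y_i=\sum_{l\succeq i}v_l$, where the sum is over signal tokens. Summing (7) over this subtree gives

$$\dot Y_i=\kappa_ix_i^2+\sum_{l\succeq i}(\xi_l-G_l).\tag{12}$$

### D.2 The warm-up

**Lemma D.2.** *There is $t_*\ge1$ such that, for all small $p\ge0$ and $t_*\le t\le1/p$,*

$$\mathcal E\le C/t,\qquad v_i=\tfrac{d(i)}2\log t+O(1),\qquad\|w_\nu\|+|v_\nu|\le C.$$

*Proof.* Since $\|\dot w_\nu\|\le2p$, the nuance heads are bounded until time $1/p$. Whenever $\mathcal E\le\eta$ in this period, (6) bounds the other heads, and Lemma D.1 applies with a fixed $R$. Moreover, $\Gamma\le C$ and $|G_i|+|\dot v_\nu|\le Cp$.

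Choose $\eta_1\le\eta$ small. If $\mathcal E\le\eta_1$, the term $(p+\sqrt{\mathcal E})\|x\|^2$ in (12) can be absorbed, and $\|x\|^2\le C(\Gamma+p)$. Then (6) and (8) give $\mathcal E\le C(\Gamma+p)$, so

$$\dot{\mathcal E}\le-c(\mathcal E-Cp)_+^2.$$

By Appendix C and continuous dependence on $p$, there is a fixed $t_*$ with $\mathcal E(t_*)\le\eta_1$ for all small $p$. Integration gives $\mathcal E\le C/t$ on $[t_*,1/p]$. Hence $x_i^2\le C/t$, which is the lower bound on $v_i$. The bound on $v_\nu$ follows from $|\dot v_\nu|\le Cp$.

On a dyadic block starting at $s$, Cauchy–Schwarz gives $\int\|x\|\Gamma\le C\sqrt{\mathcal E(s)}\le Cs^{-1/2}$. The other error in (7) is $O(t^{-3/2})$. Thus $\int_{t_*}^{1/p}(|\xi_i|+|G_i|)\le C$. Finally,

$$\dot v_i\le\kappa_ie^{2v_{i^-}}e^{-2v_i}+|\xi_i|+|G_i|.$$

Starting from $v_o=0$, apply Lemma B.1 with $n=d(i)$, one depth at a time. This gives $e^{2v_i}\le Ct^{d(i)}$. □

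For $p=0$ the lemma holds for all $t\ge t_*$, and (6) gives $\mathcal E\asymp1/t$. This completes the proof of Theorem 1. □

### D.3 Bounds valid at all later times

Let $p>0$ and $t\ge1/p$. Then $\mathcal E\le Cp$, so every sequence has bounded loss and hence bounded logits. Lemma D.1 therefore applies at all these times, and

$$\|x\|+\|\delta\|\le C\sqrt p,\qquad\int_{1/p}^\infty\frac{\Gamma^2}p\le C,\qquad|\xi_i|\le C\Big(\sqrt p\,\|x\|^2+\frac{\Gamma^2}p\Big).\tag{13}$$

Put $\Xi=\sum_iY_i=\sum_id(i)v_i$. Summing (12) gives

$$\dot\Xi\ge c\|x\|^2-C\sum_{i\in\mathcal S}|G_i|-C\Gamma^2/p.\tag{14}$$

Since $\mathcal E\le C(1/t+p)$ for all $t\ge t_*$, general sequences are resolved after a fixed time $\tau_\varepsilon$. On a specified sequence with anchor $i\ne o$, as long as $w_\nu$ is bounded,

$$\|f-\theta_i\|\le C(a_\nu+\sqrt{\mathcal E}).\tag{15}$$

During the warm-up, $a_\nu\le Ct^{-1/2}$ on these sequences. After enlarging $\tau_\varepsilon$, the model thus hallucinates on all of them throughout $[\tau_\varepsilon,1/p]$. From now on, $t\ge1/p$.

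## E PROOF OF THEOREM 2

**Strategy.** Each nuance token has a monotone potential, equal to its score up to a constant. Its total growth is logarithmic, so every dyadic time window contains a quiet time at which it barely moves. At a quiet time, no anchor can have a score close to that of the nuance token. If the excluded interval is wider than every gap, the nuance token must be above all its anchors. For the lower bound, we show that it cannot cross a wider gap.

### E.1 A monotone potential

Let $A_\nu$ be the set of possible anchors of $\nu$. These are the nodes on the path to its leaf whose depths lie in $J$. Since $0\in J$, the sequence $\{\nu\}$ occurs, so $w_\nu$ is bounded. Define

$$u_\nu=v_\nu-\tfrac12\|\delta_\nu\|^2=v_\nu-O(1),\qquad z_{\nu i}=e^{v_i-v_\nu},\qquad\psi(z)=\min\{z^2,1/z\}.$$

**Lemma E.1.** *With all sums over $i\in A_\nu$,*

$$\dot u_\nu\asymp p\Big(\|\delta_\nu\|^2+\sum_i\psi(z_{\nu i})\Big),\qquad\dot u_\nu\le Cp\sum_i\psi(z_{\nu i})+C\frac{\Gamma^2}p,\tag{16}$$

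$$|G_{\nu i}|\le C\min\{\dot u_\nu,\ p/z_{\nu i}\},\qquad G_{\nu i}\ge-C\sqrt p\,\dot u_\nu-C\frac{\Gamma^2}p.\tag{17}$$

*In particular, $u_\nu$ is increasing and $z_{\nu o}\le C$.*

*Proof.* Write $b=a_\nu$ and $z_i=z_{\nu i}$. On $\{\nu\}$ we have $b=1$ and $f=w_\nu$. On any other sequence containing $\nu$, with anchor $i$, (13) gives

$$b\asymp\min\{1,1/z_i\},\qquad1-b\asymp\min\{1,z_i\},$$

$$f-\theta_\nu=b\delta_\nu+(1-b)\big(\theta_i-\theta_\nu+O(\sqrt p)\big).$$

By (4) and (5), $\dot u_\nu\asymp p\sum_{S\ni\nu}b\|f-\theta_\nu\|^2$. The sequence $\{\nu\}$ contributes $\|\delta_\nu\|^2$ to this sum. Since $\theta_i\ne\theta_\nu$ and $b(1-b)^2\asymp\psi(z_i)$, the first claim follows. Monotonicity then gives $v_\nu\ge u_\nu(1/p)\ge-C$, so $z_o\le C$.

Because $f=w_\nu+O(1-b)$,

$$\dot w_\nu=\mathbb E[b]\,(P_\nu-\pi(w_\nu))+O\Big(p\sum_i\min\{z_i,1/z_i\}\Big),\qquad\mathbb E[b]\asymp p.\tag{18}$$

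Hence $\|\delta_\nu\|^2\le C(\Gamma^2/p^2+\sum_i\psi(z_i))$, which proves the second claim in (16).

Next, $\|w_\nu-f\|\le C(1-b)$ and $\|r\|\le C(\|\delta_\nu\|+1-b)$. Therefore

$$|G_{\nu i}|\le Cp\min\{z_i,1/z_i\}\big(\|\delta_\nu\|+\min\{1,z_i\}\big).\tag{19}$$

This gives the first claim in (17).

For the last claim, put $\gamma=\Gamma/p$. If $\gamma$ exceeds a small fixed constant, the claim follows from $|G_{\nu i}|\le Cp$. Otherwise, $\dot u_\nu\le C\Gamma$ and (16) give $\|\delta_\nu\|^2+\sum_i\psi(z_i)\le C\gamma$. Each anchor is then either *low*, with $z_i^2\le C\gamma$, or *high*, with $1/z_i\le C\gamma$. The root is low, because $z_o\le C$.

On sequences with a high anchor $i$,

$$\langle r,w_\nu-f\rangle=\langle P_\nu-P_i,\theta_\nu-\theta_i\rangle+O(\sqrt\gamma+\sqrt p)>0,$$

so $G_{\nu i}\ge0$. High anchors contribute $O(p\gamma)=O(\Gamma)$ to $\dot w_\nu$, and hence so do the low anchors together. It follows that

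$$\begin{aligned}\sum_{i\text{ low}}G_{\nu i}&=\sum_{i\text{ low}}\mathbb E_i[b\langle r,\theta_\nu-f\rangle]+\Big\langle\delta_\nu,\sum_{i\text{ low}}\mathbb E_i[br]\Big\rangle\\&\ge cp\|\delta_\nu\|^2-C\|\delta_\nu\|\Gamma\ \ge\ -C\Gamma^2/p.\end{aligned}$$

Let $l$ be the deepest low anchor. Every other low anchor has $z_i\le C\sqrt p\,z_l$ by (13), so $|G_{\nu i}|\le C\sqrt p\,\dot u_\nu$ by (16) and (19). Subtracting these terms from the sum proves the claim for $l$ as well. □

### E.2 Quiet times

Define the *activity*

$$\Omega(s,t)=\int_s^t\Big(\|x\|^2+\sum_\nu\dot u_\nu+\frac{\Gamma^2}p\Big).$$

By (13), (14) and (17),

$$\Omega(s,t)\le C\Big(1+(\Xi(t)-\Xi(s))_++\sum_\nu\big(u_\nu(t)-u_\nu(s)\big)\Big).\tag{20}$$

Let $T^\dagger$ be the first $t\ge1/p$ with $\Omega(\max\{1/p,t/2\},t)=H^2$, or infinity if there is none. For $s\le t\le T^\dagger$ we then have $\Omega(s,t)\le H^2(1+\log_2(t/s))$.

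By (7), (13) and (17), $\dot v_i\le\kappa_ix_i^2+\chi$ for a function $\chi$ with

$$\int_s^t\chi\le C+C\sqrt p\,\Omega(s,t)\le C+\tfrac14\log(t/s).$$

Lemma B.1, applied one depth at a time, gives

$$v_i(t)\le\tfrac{d(i)}2\log t+C\qquad(1/p\le t\le T^\dagger).\tag{21}$$

Then (16) gives $\dot u_\nu\le Cpt^De^{-2u_\nu}+C\Gamma^2/p$, so $u_\nu\le C\log t$ by Lemma B.1. Now (20) shows that $\Omega(1/p,t)\le C\log t$ for $t\le T^\dagger$. Consequently

$$T^\dagger\ge e^{cH^2},\tag{22}$$

which exceeds every fixed power of $1/p$.

For $2/p\le t\le T^\dagger$, there is a *quiet time* $s\in[t/2,t]$ at which the integrand of $\Omega$ is at most $2H^2/t$. At such a time, $\|x\|^2\le2H^2/t$ and (16) give

$$v_i(s)\ge\tfrac{d(i)}2\log t-C\log H,\qquad\|\delta_\nu\|^2+\sum_{i\in A_\nu}\psi(z_{\nu i})\le\epsilon_t:=\frac{CH^2}{pt}.\tag{23}$$

### E.3 Crossing narrow gaps

**Lemma E.2.** *There is a constant $C_1$ with the following property. Let $d\in J$ and $g\in\{0,1,2\}$, and suppose that all gaps of $J\cap[0,d]$ are at most $g$. If $H^{C_1}T_g\le t\le T^\dagger$, then at a quiet time $s\in[t/2,t]$,*

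$$z_{\nu i}^2\le\epsilon_t\ \text{ for all }i\in A_\nu\text{ with }d(i)\le d,\qquad u_\nu(s)\ge\tfrac12\log(pt^{d+1})-C\log H.$$

*Proof.* Take $C_1\ge3$, so that $\epsilon_t\le C/H$. By (23), each anchor satisfies

$$z_{\nu i}\le\sqrt{\epsilon_t}\qquad\text{or}\qquad z_{\nu i}\ge1/\epsilon_t.$$

The root satisfies the first alternative, since $z_{\nu o}\le C$. Suppose an anchor $i$ satisfies it, and let $i'$ be the next anchor, with $d(i')\le d$. By (21) and (23),

$$z_{\nu i'}\le\sqrt{\epsilon_t}\;t^{g/2}H^C.$$

This is smaller than $1/\epsilon_t$ once $p^3t^{3-g}$ exceeds a fixed power of $H$. Since $p^3t^{3-g}=(t/T_g)^{3-g}$, a large $C_1$ ensures this. Thus $i'$ also satisfies the first alternative, and induction proves the first claim. The second follows by applying the first to the anchor of depth $d$ and using (23). □

*Proof of (iii).* Apply the lemma with $d=D$, $g=m$ and $t=H^{C_1}T_m$, which (22) permits. At the quiet time, every specified sequence has $\|f-\theta_\nu\|^2\le C\epsilon_t$. At the same time, (6) and (8) give $\mathcal E_g\le C(H^2/t+p^2)$. Hence $\mathcal E\le Cp/H$. This bound persists because the loss decreases. Every sequence has probability at least $cp$, so $\mathrm{KL}(P_S\|q_S)\le C/H$ for all $S$ at all later times. □

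### E.4 Failing to cross a wide gap

Define

$$\beta(t)=\max\{1/z_{\nu i}:\ \nu,\ i\in A_\nu,\ d(i)>d_*\}.$$

By Lemma D.2, $\beta(1/p)\le C\sqrt p$. Let $T'$ be the first time at which $pt\beta(t)=1/H$, or infinity if there is none. Consider $t\le\min\{T',T^\dagger\}$.

*The nuance score stays low.* By (16) and (21),

$$\dot u_\nu\le Cpt^{d_*}e^{-2u_\nu}+\frac C{Ht}+C\frac{\Gamma^2}p.$$

Lemma B.1 gives

$$v_\nu(t)\le\tfrac12\log(pt^{d_*+1})+C.\tag{24}$$

*The deep signal scores stay high.* If $d(l)>d_*$, then (17) gives $|G_l|\le Cp\beta\le C/(Ht)$. Let $s\in[t/2,t]$ be a quiet time, or let $s=1/p$ if $t<2/p$. For $d(i)>d_*$, equations (12) and (13) imply

$$Y_i(t)\ge Y_i(s)-C(1+\sqrt p\,H^2)\ge Y_i(s)-C.$$

Each term of $Y_i(s)$ obeys the lower bound in (23); for $s=1/p$ this follows from Lemma D.2. Each term of $Y_i(t)$ obeys (21). Therefore

$$v_i(t)\ge\tfrac{d(i)}2\log t-C\log H\qquad(d(i)>d_*).\tag{25}$$

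Every anchor deeper than $d_*$ has depth at least $d_*+\mu$. So (24) and (25) give

$$pt\,\beta(t)\le H^C\big(p^3t^{3-\mu}\big)^{1/2}.\tag{26}$$

If $\mu\le2$, then (22) and (26) show that $\min\{T',T^\dagger\}\ge H^{-C}T_\mu$.

If $\mu=3$, the right side of (26) is $H^Cp^{3/2}<1/H$. Thus $T'$ cannot be reached at or before $T^\dagger$, and it remains to show that $T^\dagger=\infty$. Suppose instead that $t=T^\dagger$ is finite. All gaps below $d_*$ are at most $2$. By (22), Lemma E.2 applies at time $t/2$ with $d=d_*$ and $g=2$, at a quiet time $s\in[t/4,t/2]$. Compare its lower bound and (23) at time $s$ with (21) and (24) at time $t$:

$$\Xi(t)-\Xi(s)\le C\log H,\qquad u_\nu(t)-u_\nu(s)\le C\log H.$$

By (20), $H^2=\Omega(t/2,t)\le\Omega(s,t)\le C\log H$, which is false for small $p$. Hence $T^\dagger=T'=\infty$.

*Proof of (i).* For $1/p\le t<H^{-C}T_\mu$, every specified sequence with anchor deeper than $d_*$ has $a_\nu\le\beta\le1/H$. Apply (15). Earlier times and general sequences were covered in Section D.3. □

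*Proof of (ii).* All gaps below $d_*$ are at most $\mu-1$. Let $t'=H^{C_2}T_{\mu-1}$, with $C_2\ge C_1$ large, and let $t'\le t<H^{-C}T_\mu$. Lemma E.2, the monotonicity of $u_\nu$ and (21) give

$$z_{\nu i}(t)\le H^C/\sqrt{pt}\le1/H\qquad(d(i)\le d_*).$$

For deeper anchors, $1/z_{\nu i}\le1/H$. Then (5) and (18) imply

$$\frac d{dt}\|\delta_\nu\|^2\le-cp\|\delta_\nu\|^2+Cp/H^2.$$

Since $pt'\ge H$, we get $\|\delta_\nu\|\le C/H$ for $t\ge2t'$. On specified sequences with anchor depth at most $d_*$, it follows that $\|f-\theta_\nu\|\le C/H$. This completes the proof of Theorem 2. □

## F PROOF OF THEOREM 3

**Strategy.** Now $\{\nu\}$ does not occur, so the nuance head need not stay bounded. We use the total attention received by $\nu$ as a clock. The plateau cannot end before this clock reaches order one, and it must end before the clock blows up.

Work on $[1/p,\tau)$, and define

$$\sigma_\nu(t)=\int_{1/p}^t\mathbb E[a_\nu],\qquad\sigma=\max_\nu\sigma_\nu,\qquad I(t)=\int_{1/p}^ts^{-D/2}\,ds.$$

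**The nuance parameters.** For $\nu\in\mathcal N_k$, put $g_\nu=P_\nu-P_k$. On every sequence containing $\nu$ we have $\|r-g_\nu\|\le\|g_\nu\|/4$. Hence $w_\nu(t)-w_\nu(1/p)$ lies within $\sigma_\nu\|g_\nu\|/4$ of $\sigma_\nu g_\nu$. Since the logits are bounded, (3) gives

$$(c\sigma_\nu-C)\dot\sigma_\nu\le\dot v_\nu=G_{\nu k}\le C(1+\sigma_\nu)\dot\sigma_\nu.$$

Integrating from $1/p$,

$$\int(\dot v_\nu)_-\le C,\qquad\int|\dot v_\nu|\le C(1+\sigma_\nu^2),\qquad v_\nu\ge c\sigma_\nu^2-C.\tag{27}$$

**The signal scores.** Fix $t<\tau$, and put $\Lambda=1+\sigma(t)^2$ and $N=\sum_id(i)^2$. Since $v_i\ge d(i)\log(1/\|x\|)$, we have $\|x\|^2\ge e^{-2\Xi/N}$. By (14), the function

$$\tilde\Xi(s)=\Xi(s)+C\int_{1/p}^s\Big(\sum_i|G_i|+\Gamma^2/p\Big)$$

has derivative at least $ce^{-2\tilde\Xi/N}$. Lemma D.2 supplies its initial value, so $e^{2\tilde\Xi(s)/N}\ge cs$. By (13) and (27),

$$\Xi(s)\ge\tfrac N2\log s-C\Lambda\qquad(1/p\le s\le t).\tag{28}$$

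Let $E\ge0$ be the smallest number such that $v_i(s)\le\frac{d(i)}2\log s+E$ for all $i\in\mathcal S$ and all $s\in[1/p,t]$. For $s\le s'$ in this interval, (14) and (28) give

$$\int_s^{s'}\|x\|^2\le C\big(\log(s'/s)+E+\Lambda\big).$$

By (7), (13) and the first bound in (27), we therefore have $\dot v_i\le\kappa_ix_i^2+\chi$, where

$$\int_s^{s'}\chi\le C+C\sqrt p\,(E+\Lambda)+\tfrac14\log(s'/s).$$

Lemma B.1, applied at each of the $D$ depths, gives $E\le C+C\sqrt p\,(E+\Lambda)$. Thus $E\le C+C\sqrt p\,\Lambda$. Together with (28), this shows that for every leaf $k$,

$$-C(1+\sigma^2)\le v_k(t)-\tfrac D2\log t\le C+C\sqrt p\,\sigma^2.\tag{29}$$

**The lower bound on $\tau$.** While $\sigma\le1$, the nuance parameters are bounded, and (29) gives $a_\nu\le Ct^{-D/2}\le C\sqrt p$. By (15), $\|q_S-P_k\|\le C\sqrt p<\varepsilon$ on all specified sequences. So the plateau cannot end before $\sigma$ reaches $1$. Until then, $\sigma(t)\le CpI(t)$. Hence

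$$\tau<\infty\quad\Longrightarrow\quad pI(\tau)\ge c.\tag{30}$$

**The upper bound on $\tau$.** We first check that $v_\nu\le v_k$ before $\tau$. If $\sigma_\nu$ exceeds a large constant, then $\|w_\nu\|$ is large, and the bounded logits on $\{k,\nu\}$ force $a_\nu\le1/2$ there. Otherwise $v_\nu\le C$, whereas $v_k\ge H/2-C$ by (13).

Thus $\dot\sigma_\nu\ge cpe^{v_\nu-v_k}$. Apply (27) and (29) to a token attaining the maximum $\sigma$. For almost every $t<\tau$,

$$\dot\sigma\ge cp\,e^{c\sigma^2}t^{-D/2}.$$

Since $\int_0^\infty e^{-c\sigma^2}d\sigma$ is finite,

$$pI(\tau)\le C.\tag{31}$$

For $D=1$ we have $I(t)=2(\sqrt t-p^{-1/2})$, and (30) and (31) give $\tau\asymp p^{-2}$. For $D=2$ we have $I(t)=\log(pt)$, and they give $\log\tau\asymp1/p$. For $D\ge3$ we have $pI(\infty)\le2p^{3/2}$, so (30) forces $\tau=\infty$. This proves Theorem 3. □
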